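# The K-User Binary Linear Interference Channel: Exact Strong Interference Regime

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **How far can Farsani's strong interference regime for $K$ users be enlarged? We give the exact answer for linear channels over a finite field, with erasures allowed, in each of three cases: characteristic two, scalar outputs, and three users. For noiseless binary linear channels, with $K$ part of the input, recognizing the regime is coNP-complete. For general discrete channels, Farsani's inequalities cease to be sufficient if any fixed nonempty open set of input distributions is exempted from them.**

***Index Terms:*** **interference channels, strong interference, linear deterministic model, interference alignment.**

## I. INTRODUCTION

A Classical Interference Channel (CIC) has *strong interference* if its capacity region is achieved when every receiver decodes the messages of all transmitters connected to it [2]. Two-user conditions for this are due to Sato [4], Han and Kobayashi [5], and Costa and El Gamal [6]. In 2012, Farsani [1] gave a sufficient condition for $K$ users. With indices modulo $K$, and $X_{-i}$ denoting all inputs except $X_i$, it reads

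$$I(X_{-i};Y_{i-1}|X_i)\le I(X_{-i};Y_i|X_i)\quad\text{for all PDFs }P_{X_{-i}}P_{X_i},\qquad i=1,\dots,K. \tag{1}$$

Reordering his argument produces $((K-1)!)^K$ regimes, and he gives further ones in [3]. Other sufficient conditions cover triangular and cyclic Gaussian channels [7], [8] and mixtures of strong and very strong links [9]. Bandemer and El Gamal [10] treat a class of three-user deterministic channels. In the opposite direction, alignment is known to beat the decoding of all messages on particular finite-field channels [12]–[15]. These results leave open where the boundary between the two behaviors lies.

We locate this boundary for every linear channel over a field of characteristic two, with any number of users, any dimensions and any connectivity. This includes the model of Avestimehr, Diggavi and Tse (ADT) [11]. The same criterion is exact over every finite field if the outputs are scalar or there are three users. It asks that each facet of the joint decoding region belong to a receiver that can peel off the users of that facet one at a time, by a rule that compares kernels.

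Sufficiency is a modest extension of the arguments in [1], [4], combined with the observation, used in [9], that redundant constraints need no converse. The main contribution is necessity. Whenever peeling fails, we build a short code whose signals collide at the relevant receivers, and we superimpose it on a random code to cross the facet. Over odd prime fields the result may have to be nonlinear. That case exploits the different entropies of sums and differences, a phenomenon studied in [16], [17] and applied to degrees of freedom in [18]. We borrow the term "stopping set" from iterative decoding [19].

Section II contains the lemmas. Section III shows that, for general discrete channels, the set of PDFs in (1) cannot be reduced to a non-dense one. Sections IV and V give the exact regimes for three and for $K$ users. We use the standard coding theorems of [20], with average error probability.

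## II. BASIC LEMMAS

Let $\mathbb F$ be a field with $q$ elements. Except in Section III, logarithms are to base $q$. Transmitter $j$ sends $X_j\in\mathbb F^{d_j}$. Given matrices $H_{ij}$ with $H_{jj}\neq0$, put

$$L_{i,S}(x)=\sum_{k\in S}H_{ik}x_k,\qquad S\subseteq[K]=\{1,\dots,K\}.$$

In a *linear CIC*, the output $Y_i$ equals $L_{i,[K]}(X)$ with probability $\alpha_i\in(0,1]$ and is an erasure symbol otherwise. Erasures are memoryless and independent of the inputs. The channel is *noiseless* if all $\alpha_i=1$.

Let $\mathcal C$ be the capacity region, $N_i=\{j:H_{ij}\ne0\}$, and $R(S)=\sum_{j\in S}R_j$. Uniform inputs maximize all multiple access constraints simultaneously. Decoding all connected messages therefore achieves exactly

$$\mathcal D=\{R\ge0:\ R(S)\le\rho_i(S)\ \text{ for all } i \text{ and }\emptyset\ne S\subseteq N_i\},\qquad \rho_i(S)=\alpha_i\operatorname{rank}L_{i,S}. \tag{2}$$

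Strong interference means $\mathcal C=\mathcal D$.

The polytope $\mathcal D$ has full dimension. By a *facet* we mean a facet of $\mathcal D$ other than $R_j=0$. Each facet has the form $R(S)=\rho$. Its *owners* are the receivers $i$ with $S\subseteq N_i$ and $\rho_i(S)=\rho$.

***Definition 1)*** *A user $j\in S$ is* exposed in $S$ to receiver $i$ *if $\alpha_j\le\alpha_i$ and there is a set $T$ with $j\in T\subseteq S$ such that*

$$L_{i,S}(x)=0\ \Longrightarrow\ L_{j,T}(x)=0. \tag{3}$$

*A nonempty set in which no user is exposed to receiver $i$ is a* stopping set *for $i$.*

Condition (3) says that $L_{j,T}$ is a linear function of $L_{i,S}$. User $i$ is always exposed to receiver $i$, so stopping sets for $i$ do not contain $i$.

A user exposed in $S$ is exposed in every subset containing it, as one sees by setting the other inputs to zero. Hence $S$ contains no stopping set exactly when it is emptied by repeatedly deleting an exposed user. The choices made along the way do not matter.

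***Definition 2)*** *Let the users in $S$ send independent random blocks $X_j^\ell$, and let all other users send zero. These blocks form a* seed *for $(i,S)$ if*

$$\Delta_i\triangleq\sum_{j\in S}I(X_j^\ell;Y_j^\ell)-I(X_S^\ell;Y_i^\ell)>0. \tag{4}$$

A seed for $(i,S)$ is also a seed for $(i,S')$ whenever $S\subseteq S'$.

***Lemma 1)*** *If $S$ contains no stopping set for $i$, then $(i,S)$ has no seed. If $(i,S)$ has no seed, then $R(S)\le\rho_i(S)$ on $\mathcal C$.*

*Proof of Lemma 1)* Empty $S$ by deleting exposed users. Suppose $j$ is deleted from the current set $A$, using $T\subseteq A$. Then

$$I(X_j^\ell;Y_j^\ell)\le I(X_j^\ell;Y_j^\ell|X_{S\setminus T}^\ell)\le I(X_j^\ell;Y_i^\ell|X_{S\setminus A}^\ell).$$

The first step uses independence of the inputs. For the second, subtract the known inputs. The middle term then observes $L_{j,T}$ with probability $\alpha_j$ per letter, and the last observes $L_{i,A}$ with probability $\alpha_i$. By Definition 1, the former observation is a degraded version of the latter. Summing over $j$ and using the chain rule gives $\Delta_i\le0$.

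For the second assertion, take codes of length $n$ with vanishing error. Revealing $X_{S^c}^n$ to the receivers is equivalent to setting it to zero. Fano's inequality and the absence of a seed give

$$nR(S)-o(n)\le\sum_{j\in S}I(X_j^n;Y_j^n|X_{S^c}^n)\le I(X_S^n;Y_i^n|X_{S^c}^n)\le n\rho_i(S).\qquad\blacksquare$$

The next lemma reverses the first implication.

***Lemma 2)*** *Let $S\subseteq N_i$ be a stopping set for $i$. Then $(i,S)$ has a seed in each of the following cases:*

*(a) $\mathbb F$ has characteristic two;*

*(b) $\operatorname{rank}L_{i,S}=1$;*

*(c) $|S|\le2$.*

*Proof of Lemma 2)* Suppose first that $\alpha_j>\alpha_i$ for some $j\in S$. Let user $j$ alone transmit, uniformly on $\{0,x\}$ with $H_{jj}x\ne0$. Then $\Delta_i\ge(\alpha_j-\alpha_i)\log2>0$.

We may thus assume that (3) fails for all $j\in T\subseteq S$. It is enough to find a seed for the noiseless channel: if its blocks are repeated many times, each term of (4) converges to its noiseless value.

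*The codewords.* Choose a basis $x^{(1)},\dots,x^{(\ell)}$ of the kernel of $L_{i,S}$ in $\bigoplus_{k\in S}\mathbb F^{d_k}$. This kernel is nonzero because (3) fails. Let $z_k=(x_k^{(1)},\dots,x_k^{(\ell)})$, a block of $\ell$ letters for user $k$. Then

$$\sum_{k\in S}H_{ik}z_k=0,\qquad\sum_{k\in T}H_{jk}z_k\ne0\quad\text{whenever }j\in T\subseteq S. \tag{5}$$

In particular, every $z_k$ is nonzero. User $k$ sends $U_kz_k$, where the $U_k\in\{0,1\}$ are independent. Receiver $j$ sees $B_j(U)=\sum_{k\in S}U_kH_{jk}z_k$, and

$$\Delta_i=H(U|B_i(U))-\sum_{j\in S}H(U_j|B_j(U)). \tag{6}$$

*The collisions.* By (5), receiver $i$ confuses the constant vectors $\mathbf 0$ and $\mathbf 1$. We claim that, for $j\in S$ and $u,u'\in\{0,1\}^S$,

$$B_j(u)=B_j(u'),\ \ u_j\ne u_j'\quad\Longrightarrow\quad u'=\mathbf 1-u,\ \ u\notin\{\mathbf 0,\mathbf 1\}. \tag{7}$$

Put $e=u-u'$, so that $\sum_ke_kH_{jk}z_k=0$ and $e_j\neq0$. By (5), the nonzero entries of $e$ cannot all be equal in $\mathbb F$. In case (a) they are all equal, so no such pair exists. In the other cases $e$ has entries of both signs, so $u\notin\{\mathbf 0,\mathbf 1\}$. It remains to show that $e$ has no zero entry.

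This is immediate in case (c). In case (b), write $L_{i,S}(x)=w\sum_k\lambda_k(x_k)$, with a fixed nonzero vector $w$ and linear functionals $\lambda_k$. Each $\lambda_k$ is nonzero because $S\subseteq N_i$. The map $x\mapsto\sum_ke_kH_{jk}x_k$ vanishes on the kernel of $L_{i,S}$, so $e_kH_{jk}=v\lambda_k$ for a single vector $v$ and all $k\in S$. Taking $k=j$ shows that $v\ne0$. Hence every $e_k$ is nonzero, which proves (7).

*The probabilities.* Give one user the weight $\theta_k=|S|-1$ and all others the weight $-1$. The integer $\theta\cdot u$ vanishes exactly when $u\in\{\mathbf 0,\mathbf 1\}$. For small $\varepsilon>0$, choose

$$\frac{\Pr(U_k=1)}{\Pr(U_k=0)}=\varepsilon^{\theta_k}.$$

Then $\Pr(U=u)=p\,\varepsilon^{\theta\cdot u}$, where $p=\Pr(U=\mathbf 0)=\Pr(U=\mathbf 1)$. The collision at receiver $i$ gives

$$H(U|B_i(U))\ge2p\log2.$$

By (7), a value of $B_j$ that leaves $U_j$ undetermined has exactly two preimages, which are complementary and nonconstant. Their probabilities are $p\varepsilon^t$ and $p\varepsilon^{-t}$ for an integer $t\ge1$. This value contributes

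$$p\left[\varepsilon^t\log(1+\varepsilon^{-2t})+\varepsilon^{-t}\log(1+\varepsilon^{2t})\right]$$

to $H(U_j|B_j(U))$. The bracket tends to zero with $\varepsilon$, and the number of such values is fixed. Thus (6) is positive for small $\varepsilon$. ■

A facet may have several owners, and a seed for one of them may have $\Delta_k<0$ at another. Coding removes this difficulty.

***Lemma 3)*** *Let $\mathcal I$ be a nonempty set of receivers. If $(i,S)$ has a seed for every $i\in\mathcal I$, then one choice of blocks is a seed for all $i\in\mathcal I$ simultaneously.*

*Proof of Lemma 3)* Fix $i$ and a seed for it, and put $J=I(X_S^\ell;Y_i^\ell)$. Choose $\delta_i\in(0,1)$ so small that the numbers $r_j=(1-\delta_i)I(X_j^\ell;Y_j^\ell)$ satisfy $\sum_jr_j>J+2\delta_i$. Give user $j$ a random codebook of $\lceil q^{nr_j}\rceil$ words, each consisting of $n$ independent copies of $X_j^\ell$.

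On average over the codebooks, every receiver $j\in S$ decodes its message with vanishing error by treating interference as noise. Also on average, the information reaching receiver $i$ is at most $nJ$. By Markov's inequality, this information exceeds $n(J+\delta_i)$ with probability at most $J/(J+\delta_i)<1$. So there are codebooks with vanishing error for which it is at most $n(J+\delta_i)$.

Use these codebooks with uniform messages. By Fano's inequality, the sum in (4) is at least $n\sum_jr_j-o(n)$. No receiver obtains more than the total message entropy $n\sum_jr_j+O(1)$. Therefore

$$\Delta_i\ge n\delta_i-o(n),\qquad\Delta_k\ge-o(n)\quad\text{for every }k.$$

Concatenate these codes over $i\in\mathcal I$, with independent messages. The quantities $\Delta_k$ add, so they are positive for all $k\in\mathcal I$ when $n$ is large. ■

A seed may use very little of the channel. We now show that the unused part can be filled without losing the gain.

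***Lemma 4)*** *For every linear CIC, $\mathcal C=\mathcal D$ if and only if each facet $R(S)=\rho$ has an owner $i$ for which $(i,S)$ has no seed.*

*Proof of Lemma 4)* If the condition holds, Lemma 1 makes every facet inequality valid on $\mathcal C$. Hence $\mathcal C=\mathcal D$.

Suppose instead that all owners of a facet $R(S)=\rho$ have seeds. Let $(W_j)$ be a common seed from Lemma 3, with $W_j=0$ outside $S$. Write $Y_k^0$ for the output block when only $W$ is sent, and put

$$a_j=I(W_j;Y_j^0),\qquad b_k=I(W;Y_k^0),\qquad b=\max_{k\text{ an owner}}b_k.$$

Then $\sum_{j\in S}a_j>b$.

Pad the seed with zeros to a length $m$, which changes none of these numbers. Treat $m$ channel uses as one letter, and let user $j$ send $G_j+W_j$. Here the $G_j$ are uniform on $(\mathbb F^{d_j})^m$ and independent of each other and of $W$. The two layers carry independent messages, using independent random codebooks.

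Receiver $k$ first decodes the $G$-layers of all users in $N_k$, treating the $W$-layers as noise. For nonempty $A\subseteq N_k$,

$$I(G_A;Y_k^m|G_{A^c})=I(G_A,W;Y_k^m|G_{A^c})-I(W;Y_k^m|G)\ge m\rho_k(A)-b_k.$$

The inequality holds because the first term is at least $I(G_A;Y_k^m|G_{A^c},W)=m\rho_k(A)$, and the second equals $b_k$. The receiver then subtracts the $G$-layers and decodes its own $W$-layer, at rate $a_k$ per letter. Thus $R'+a/m\in\mathcal C$ whenever $R'\ge0$ and

$$R'(A)\le\rho_k(A)-b_k/m\qquad\text{for all }k\text{ and }\emptyset\ne A\subseteq N_k. \tag{8}$$

Let $R^*$ lie in the relative interior of the facet. Its coordinates are positive. All constraints of (2) are strict at $R^*$, except those with $A=S$ and $k$ an owner. Obtain $R'$ by subtracting $b/m$ from one coordinate of $R^*$ in $S$.

For the exceptional constraints, (8) holds by the definition of $b$. For the others it holds when $m$ is large, and then also $R'\ge0$. The achievable vector $R=R'+a/m$ satisfies

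$$R(S)=\rho+\frac1m\Big(\sum_{j\in S}a_j-b\Big)>\rho.$$

Hence $\mathcal C\ne\mathcal D$. ■

## III. A RELATED QUESTION FOR GENERAL CHANNELS

Before applying the lemmas, we rule out a different way of enlarging Farsani's regime: keeping the inequalities (1) but imposing them on fewer PDFs. In this section, channels are arbitrary discrete memoryless channels, logarithms are binary, and $h$ is the binary entropy function.

***Theorem 1)*** *Fix $K\ge2$, finite input alphabets with at least two letters each, and a nonempty open set $\mathcal O$ of PDFs on $\mathcal X=\mathcal X_2\times\dots\times\mathcal X_K$. There is a CIC with these inputs and finite outputs that satisfies (1), except possibly when $i=1$ and $P_{X_{-1}}\in\mathcal O$, and does not have strong interference.*

By continuity, testing a dense family of PDFs is equivalent to testing all of them. Thus a family chosen independently of the channel can replace the set of all $P_{X_{-1}}$ in (1) if and only if it is dense.

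For $w:\mathcal X\to[0,1]$, let $I_w(P)=h(\langle P,w\rangle)-\langle P,h\circ w\rangle$. This is the mutual information between $X\sim P$ and a bit that equals one with probability $w(X)$.

***Lemma 5)*** *There is a $P^*\in\mathcal O$ such that, for every $\eta>0$, some finite real linear combination $f$ of the functions $I_w$ satisfies*

$$f(P^*)\ge1,\qquad f(P)\ge-\eta H(P)\ \text{ for all }P,\qquad f(P)\le\eta H(P)\ \text{ for }P\notin\mathcal O. \tag{9}$$

*Proof of Lemma 5)* Consider the Lipschitz functions on the probability simplex that vanish at its vertices. Let $\|g\|$ be the Lipschitz constant with respect to total variation. Then

$$|g(P)|\le\|g\|\,(1-\max_xP(x))\le\|g\|\,H(P). \tag{10}$$

Let $\mathcal V$ be the closed span, in this norm, of the $I_w$ with $0<w<1$.

Fix $u\in\mathbb R^{\mathcal X}$ and $c\in(0,1)$. The function $I_{c+tu}(P)$ is jointly smooth in $(t,P)$ near $t=0$. Its $d$-th derivative in $t$ at zero is therefore a norm limit of finite differences, so

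$$h^{(d)}(c)\Big(\langle P,u\rangle^d-\sum_xP(x)u(x)^d\Big)\in\mathcal V.$$

Since $h$ is not a polynomial, we can choose $c$ with $h^{(d)}(c)\ne0$. By interpolation, each coefficient of this polynomial in $u$ also lies in $\mathcal V$. Hence $\mathcal V$ contains every monomial $\prod_xP(x)^{m(x)}$ with positive integer exponents.

Take a rational $P^*\in\mathcal O$ of full support and write $P^*(x)=m(x)/d$. The function

$$g(P)=\prod_x\big(P(x)/P^*(x)\big)^{m(x)}=2^{-dD(P^*\|P)}$$

equals one at $P^*$ and is at most some $\lambda<1$ outside $\mathcal O$. By (10), for large $k$ we have $2g^k\le2\lambda^{k-1}\|g\|H\le\eta H/2$ outside $\mathcal O$. Since $2g^k\in\mathcal V$, there is a finite combination $f$ with $\|f-2g^k\|\le\min\{\eta/2,\,1/\log|\mathcal X|\}$. Now (10) gives (9). ■

*Proof of Theorem 1)* Put $X=(X_2,\dots,X_K)$ and $M=|\mathcal X|$. Choose $0<\eta\le K^{-2}$ with

$$\eta(K+1)\log M<\frac1{8M}, \tag{11}$$

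and take $f=\sum_sc_sI_{w_s}$ from Lemma 5.

*Two component channels.* A *bit channel* draws an index $s$ independently of $X$, and outputs $s$ together with a bit that equals one with probability $w_s(X)$. Its *noise entropy* at $x$ is $\mathbb E_s\,h(w_s(x))$. A mixture of bit channels, with the choice included in the index, is again a bit channel.

Let $\sigma=1+\sum_s|c_s|$. Let $A_0$ use each $s$ with $c_s>0$ with probability $c_s/\sigma$, and output a fair coin otherwise. Define $B_0$ likewise from the negative coefficients. Let $G$ be the bit channel with $w=P^*$. Let $E$ be a bit channel whose noise entropy at each $x$ is one minus the average of those of $B_0$ and $G$. Form the mixtures

$$A=\tfrac14A_0+\tfrac14G+\tfrac12E,\qquad B=\tfrac14B_0+\tfrac14G+\tfrac12E.$$

The noise entropy of $B$ is $1/2$ at every input. With $\kappa=1/(4\sigma)$,

$$I(X;A)-I(X;B)=\kappa f(P_X). \tag{12}$$

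*The interference channel.* Put $\tau=\kappa\eta$ and $\pi=(1+\tau K(K-1)/2)^{-1}\ge1/2$. Each receiver $i$ draws a mode independently of the inputs and observes which mode was drawn.

- For each $k\ne i$, with probability $\pi\tau\cdot((i-k)\bmod K)$, it sees $X_k$.
- With probability $\pi$ it is in the *main mode*. Receivers $2,\dots,K$ then see $(X_1,A)$. Receiver 1 sees $B$ with $\xi(X_1)$ added to its bit modulo two, where $\xi$ maps $\mathcal X_1$ onto $\{0,1\}$.

*The inequalities.* Fix $X_i=x_i$. The modes of the first kind favor the right side of (1) by $\pi\tau\sum_{k\ne i}H(X_k)$. It suffices to show that the main mode favors the left side by no more than this.

For $i\ge3$, the two main modes are identical. For $i=1$, the excess is $\pi\kappa f(P_X)$, which is at most $\pi\tau H(X)$ outside $\mathcal O$. For $i=2$, give $X_1$ to receiver 1 in its main mode. By (9) and (12), applied for each value of $X_1$, the excess is at most

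$$\pi\big[I(X;B|X_1)-I(X;A|X_1)\big]\le\pi\tau H(X).$$

In both cases $H(X)\le\sum_{k\ne i}H(X_k)$, as required.

*The rates.* Receiver 1 is connected to all transmitters. If it decodes all messages, the sum rate is at most

$$\frac\pi2+\pi\kappa\eta K\log M. \tag{13}$$

Now code over pairs of channel uses. Let $X$ be uniform on $\mathcal X$, so that its components are independent, and send it in both uses. Let the two values of $\xi(X_1)$ be independent fair bits. Treat all modes other than the main one as erasures, and write $\tilde A,\tilde B$ for the erased versions of $A,B$.

Receivers $2,\dots,K$ see statistically identical multiple access channels from $X$. Their users can therefore have total rate $I(X;\tilde A_1,\tilde A_2)$ per pair. Receiver 1 treats interference as noise and obtains $\pi-I(X;\tilde B_1,\tilde B_2)$ per pair, because the noise entropy of $B$ is $1/2$.

Take the four outputs conditionally independent given $X$. Adding and subtracting $I(X;\tilde A_1,\tilde B_2)$, we get from (12)

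$$I(X;\tilde A_1,\tilde A_2)-I(X;\tilde B_1,\tilde B_2)=\pi\kappa\big[\mathbb Ef(P_{X|\tilde A_1})+\mathbb Ef(P_{X|\tilde B_2})\big].$$

Each posterior equals $P^*$ when $G$ is used and outputs one. This has probability $\pi/(4M)\ge1/(8M)$. By (9), the sum capacity is at least

$$\frac\pi2+\pi\kappa\Big(\frac1{8M}-\eta\log M\Big),$$

which exceeds (13) by (11). ■

## IV. THE THREE-USER LINEAR CIC

We return to linear channels. With three users, stopping sets have at most two elements, and the regime can be written out over every field.

***Theorem 2)*** *A three-user linear CIC over any finite field has strong interference if and only if every facet $R(S)=\rho$ has an owner $i$ with both of the following properties.*

1. *For each $j\in S\setminus\{i\}$, we have $\alpha_j\le\alpha_i$, and $H_{jj}x_j$ is a function of $H_{ij}x_j$.*
2. *If $S\setminus\{i\}=\{j,k\}$ with $j\ne k$, then at least one of*

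$$H_{jj}x_j,\qquad H_{kk}x_k,\qquad H_{jj}x_j+H_{jk}x_k,\qquad H_{kj}x_j+H_{kk}x_k \tag{14}$$

*is a function of $H_{ij}x_j+H_{ik}x_k$.*

*Proof of Theorem 2)* Stopping sets for $i$ omit $i$. Property 1 says that $S$ contains none of size one. Given this, property 2 says that $S$ contains none of size two. By Lemmas 1 and 2(c), the two properties hold exactly when $(i,S)$ has no seed. Apply Lemma 4. ■

The last two maps in (14) correspond to the two decoding orders in [1]. The first two are also needed.

***Example 1)*** Let $X_j=(x_{j1},x_{j2},x_{j3})\in\mathbb F_2^3$ and

$$\begin{aligned}
Y_1&=(x_{11}+x_{21},\ \ x_{12}+x_{22}+x_{31}),\\
Y_2&=(x_{11}+x_{31},\ \ x_{12}+x_{32},\ \ x_{13}+x_{33}+x_{21}),\\
Y_3&=(x_{11}+x_{21},\ \ x_{12}+x_{22},\ \ x_{13}+x_{23}+x_{31}).
\end{aligned}$$

The facet inequalities are $R_2\le1$, $R_3\le1$ and $R_1+R_2+R_3\le2$. Receivers 2 and 3 own the first two and satisfy both properties vacuously. Only receiver 1 owns the third. It satisfies property 1, and its interference $(x_{21},\,x_{22}+x_{31})$ determines $H_{22}x_2$. So these three inequalities describe the capacity region.

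Each of the eight regimes of [1] requires $I(X_2,X_3;Y_j|X_1)\le I(X_2,X_3;Y_1|X_1)$ for $j=2$ or $j=3$. With uniform inputs this would read $3\le2$, so the channel lies in none of them.

***Example 2)*** Over $\mathbb F_3$, let $Y_i=-X_i+\sum_{j\ne i}X_j$ for $i=1,2,3$. The only facet is $R_1+R_2+R_3=1$. None of the maps (14) is a function of $x_j+x_k$, so the sum capacity exceeds one.

No linear code shows this. If the codebooks are subspaces $V_j\subseteq\mathbb F_3^n$, reliable decoding requires $V_j\cap\sum_{k\ne j}V_k=0$ for every $j$. Their dimensions then sum to at most $n$.

## V. THE K-USER LINEAR CIC

**The exact strong interference regime**

***Theorem 3)*** *Consider a linear CIC with any number of users. Assume that $\mathbb F$ has characteristic two, or that every receiver has a scalar output. The channel has strong interference if and only if every facet $R(S)=\rho$ of $\mathcal D$ has an owner $i$ such that $S$ contains no stopping set for $i$. The condition is sufficient for every linear CIC, without either assumption.*

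*Proof of Theorem 3)* Sufficiency follows from Lemmas 1 and 4. If the condition fails, there is a facet whose set $S$ contains a stopping set for each owner. Lemma 2(a) or 2(b) gives each owner a seed, and Lemma 4 gives $\mathcal C\ne\mathcal D$. ■

***Remark 1)*** On a noiseless linear channel, (1) is equivalent to

$$L_{i,[K]\setminus\{i\}}(x)=0\ \Longrightarrow\ L_{i-1,[K]\setminus\{i\}}(x)=0,\qquad i=1,\dots,K.$$

One direction is data processing, and the other follows by testing PDFs on two points $\{0,x\}$. These implications let every receiver $i$ delete users $i,i-1,i-2,\dots$, always with $T$ equal to the whole remaining set. Theorem 3 relaxes this in three ways: only facets are examined, one owner per facet suffices (with any deletion order), and $T$ may be a proper subset. Under the assumptions of the theorem, no further relaxation is possible.

In the ADT model, $X_k=(x_{k,1},x_{k,2},\dots)$ is a finite bit string and the gains $n_{ik}$ are nonnegative integers with $n_{kk}>0$. Level $t\ge0$ of $Y_i$ is $\bigoplus_kx_{k,n_{ik}-t}$, where bits with nonpositive index are zero.

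***Corollary 1)*** *For ADT channels, Theorem 3 applies with $\rho_i(S)=\max_{k\in S}n_{ik}$. User $j$ is exposed in $S$ to receiver $i$ exactly when*

$$\delta\triangleq n_{ij}-n_{jj}\ge0\qquad\text{and}\qquad n_{jk}=n_{ik}-\delta\ \text{ for all }k\in S\text{ with }n_{ik}>\delta. \tag{15}$$

*Proof of Corollary 1)* Distinct levels of $L_{i,S}$ involve disjoint sets of bits, which gives the rank. If (15) holds, take $T=\{k\in S:n_{ik}>\delta\}$. Level $t$ of $L_{j,T}$ is then level $t+\delta$ of $L_{i,S}$.

Conversely, (3) makes level zero of $L_{j,T}$ a sum of levels of $L_{i,S}$. Every nonzero level of $L_{i,S}$ contains a different bit of a fixed user maximizing $n_{ik}$. Level zero of $L_{j,T}$ has at most one bit per user, so it equals a single level. It contains $x_{j,n_{jj}}$, so that level is $\delta$. Comparing the remaining bits gives (15). ■

***Corollary 2)*** *Let $Y_i=\sum_kh_{ik}X_k$ be a noiseless scalar channel over any finite field, with all gains nonzero. Time division achieves the sum capacity if and only if the users can be numbered so that*

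$$h_{jk}=u_jv_k\quad\text{for all }j\le k, \tag{16}$$

*for some field elements $u_j,v_k$.*

*Proof of Corollary 2)* Here $\mathcal D$ is the time division simplex, so time division achieves the sum capacity exactly when $\mathcal C=\mathcal D$. The only facet has $S=[K]$, and every receiver owns it.

Since all gains are nonzero, (3) holds exactly when $T=S$ and rows $i$ and $j$ are proportional on $S$. If receiver $i$ empties $[K]$, number the users in the order of deletion. This gives (16) with $v_k=h_{ik}$. Conversely, under (16), receiver 1 can delete $1,2,\dots,K$ in turn. Apply Theorem 3. ■

On these channels, (1) leaves $2K$ free parameters. Condition (16) leaves $2K-1+K(K-1)/2$, and at every gain matrix that satisfies it for no numbering, some code beats time division.

Finally, we show that the examination of facets carries an unavoidable computational cost.

***Corollary 3)*** *Given the binary matrices of a noiseless linear CIC, with $K$ part of the input, deciding whether it has strong interference is coNP-complete.*

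*Proof of Corollary 3)* By Theorem 3, failure is certified by the set $S$ of an offending facet and a point $R^*$ in its relative interior. The mean of $K$ affinely independent vertices of the facet is such a point, and it has polynomial bit length.

The verifier checks that $R^*>0$, that $R^*(S)=\min_{i:S\subseteq N_i}\rho_i(S)$, and that $\rho_k(A)>R^*(A)$ for all $k$ and all nonempty $A\subseteq N_k$ other than $S$. The last check reduces to polynomially many submodular minimizations: fix one element of $A$ and one element on which $A$ differs from $S$. Each takes polynomial time [21].

The verifier then runs the deletion process for each owner and checks that it gets stuck. Over $\mathbb F_2$, condition (3) is a linear system in the indicator vector of $T$, so this also takes polynomial time. The problem is therefore in coNP.

For hardness we use Vardy's theorem [22]: given a binary matrix $B$ and an integer $w$, it is NP-complete to decide whether some set of at most $w$ columns is linearly dependent. We may assume that $B$ has $n\ge w$ columns, none of them zero. Take a field $\mathbb F$ of characteristic two with between $n$ and $2n$ elements, and a $w\times n$ Vandermonde matrix $V$ with distinct nodes. Users $0,\dots,n$ send elements of $\mathbb F$. With $X=(X_1,\dots,X_n)^{\mathsf T}$, set

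$$Y_0=(X_0,\,BX),\qquad Y_j=(X_0,\,VX),\quad j=1,\dots,n.$$

Expanding $\mathbb F$ over $\mathbb F_2$ gives a binary linear channel of polynomial size. Receivers $1,\dots,n$ share one output. In units of $\log|\mathbb F|$, every achievable vector therefore has all $R_j\le1$ and $R_1+\dots+R_n\le w$.

If no set of at most $w$ columns of $B$ is dependent, then any $s$ columns of $B$ or of $V$ have rank at least $\min(s,w)$. All achievable vectors then lie in $\mathcal D$. If instead a set $S$ of at most $w$ columns is dependent, its users can transmit uncoded while the others are silent. This achieves $R(S)=|S|>\rho_0(S)$, so $\mathcal C\ne\mathcal D$. ■

Consequently, unless $\mathrm{NP}=\mathrm{coNP}$, no family of sufficient conditions with polynomial-time verifiable certificates covers all binary linear channels with strong interference. This remains so if the family, like that of [1], has superexponentially many members.

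***Remark 2)*** We have not settled odd characteristic with four or more users and vector outputs. There Lemma 4 is still exact and the condition of Theorem 3 is still sufficient, but we do not know whether every stopping set has a seed. A concrete test is whether independent $U_1,U_2,U_3\in\mathbb F_5^n$ can satisfy $H(U_1+U_2+U_3)>H(U_1-U_2,\,U_2-U_3)$.
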